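# Asynchronous Load Sharing without a Delay Bound: One Resource versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a load sharing problem, agents with private convex costs jointly track a target for $d$ resources. The inertial asynchronous forward-backward iteration of Stathopoulos and Jones solves such problems when its parameters are tuned to a bound on the delays. We ask whether one tuning can serve for all delays and all private costs, and show that the answer depends on $d$.

For one resource and $N$ agents, a stepsize of order $N^{-2}$ gives convergence under every fair schedule, at a linear rate per epoch in the strongly convex case. The order $N^{-2}$ is optimal. For two resources and eight agents, no choice of stepsize, relaxation and inertia works, even if the costs are strongly convex and the delays are bounded.

## 1 Introduction

Stathopoulos and Jones [1] study a network in which a coordinator evaluates the gradient of a coupling term and each agent applies the proximal operator of a private cost. Their application is the dispatch of buildings and a battery, whose total consumption must follow a reference. They prove convergence for a relaxation parameter that is inversely proportional to the delay bound $\tau$. Their simulations use the value $0.9$, far outside this range, and still converge.

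Two features of the setting suggest that $\tau$ might be dispensable. An agent receives new data only after its previous answer has been recorded. Moreover, all agents are coupled through one vector, the price of the tracking error. Since the coordinator sees neither the costs nor the future delays, we are led to ask:

*For which numbers of resources can the iteration be tuned from the coupling term alone?*

We prove that this is possible for all $N$ exactly when there is one resource, and we find the largest admissible stepsize up to a factor independent of $N$.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the problem and our contributions. Section 5 contains the convergence result and Section 6 the two obstructions. Section 7 returns to the dispatch problem. All proofs are in the Appendices.

## 2 Definitions and Notation

The class of closed proper convex functions on $\mathbb R^d$ is $\Gamma_0(\mathbb R^d)$, and
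$$\operatorname{prox}_{\gamma g}(y)=\operatorname{argmin}_\xi\Big\{g(\xi)+\frac1{2\gamma}\|\xi-y\|^2\Big\}.$$
Subscripts count iterations and brackets select blocks, so $x_k[i]\in\mathbb R^d$ is block $i$ of iterate $k$. We write $u_+=\max\{u,0\}$, and $\mathbf e$ is the first unit vector of $\mathbb R^d$.

A *best response* of an agent with cost $g$ to a price $\pi$ is a maximizer of $\langle\pi,\xi\rangle-g(\xi)$.

## 3 Related work

### 3.1 Stepsizes and delays.

Classical results for arbitrary delays require a contraction in a weighted maximum norm, which for gradient methods amounts to diagonal dominance [2, 3]. The coupling of three or more load sharing agents lacks this property.

Without dominance, the results for deterministic block updates that we know of use stepsizes that depend on the delays [1, 4–7]. The same holds for the vehicle charging protocol of Gan, Topcu and Low [8], which solves a load sharing problem.

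Delay-free parameters are available for other schemes. These draw the blocks at random, independently of the delays [9], average full local copies of the variable [10], or add a projection step [11]. They are also available when all workers differentiate the same function [12]. None of these results covers the iteration of [1].

From the analysis of asynchronous stochastic gradient descent [12, 13] we borrow one observation: an update can affect only as many pending computations as there are workers.

### 3.2 Displacement and dissipation.

Sakai [14] proved convergence of products of projections by bounding the squared displacement by the loss of energy. Estimates of this kind hold in any order of projection for finitely many subspaces of bounded dimension [15]. Lemma 5.1 is such an estimate for arbitrary convex costs on the line. Its proof uses level truncations in the manner of Kruzhkov [16].

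Hundal [17] used rapidly shrinking scales to make alternating projections travel far with little loss of energy. Our counterexample uses the same idea, but in the plane and along a closed orbit.

## 4 Problem description

### 4.1 Load sharing with asynchronous updates.

Given $\alpha>0$ and $g_1,\dots,g_N\in\Gamma_0(\mathbb R^d)$, we minimize
$$F(x)=\frac\alpha2\Big\|\sum_{i=1}^N x[i]-x_{\rm ref}\Big\|^2+\sum_{i=1}^N g_i(x[i]).\tag{1}$$
The *price* is $\pi(x)=\alpha\,(x_{\rm ref}-\sum_i x[i])$.

At tick $k$ one agent $i=i_k$ writes. Let $k'$ and $k''$ be its two preceding writes, with $k''<k'<k$. Its data were read at a time $r_k$ with $k'<r_k\le k$. For $\gamma>0$, $0<\eta\le1$ and $\beta\ge0$, the iteration of [1] is
$$
\begin{aligned}
z_{k+1}[i]&=\operatorname{prox}_{\gamma g_i}\big(x_{r_k}[i]+\gamma\pi(x_{r_k})+\beta m_k\big),\qquad m_k=x_{k'+1}[i]-x_{k''+1}[i],\\
z_{k+1}[j]&=z_k[j]\quad(j\ne i),\\
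x_{k+1}&=(1-\eta)x_k+\eta z_{k+1}.
\end{aligned}\tag{2}
$$
The *initial state* consists of $x_0$, $z_0$ and the two stored values from which each agent forms its first inertial term. The pseudocode of [1] can also be read as $m_k=x_{k'}[i]-x_{k''}[i]$. Our proofs cover both readings.

A *schedule* is a sequence $(i_k,r_k)$. It is *fair* if every agent writes infinitely often. It is *bounded* if, for some $\tau$, every agent writes in each window of $\tau$ ticks. A fair schedule splits into *epochs* $[t_j,t_{j+1})$, with $t_0=0$, in each of which every agent writes.

Dividing $F$ by $\alpha$ replaces $\gamma$ by $\alpha\gamma$, and translating one block removes $x_{\rm ref}$. In the lemmas and proofs we therefore take $\alpha=1$ and $x_{\rm ref}=0$.

### 4.2 Safe parameters.

**Definition 4.1.** For a given $\alpha$, the triple $(\gamma,\eta,\beta)$ is *safe for $(N,d)$* if $x_k$ converges to the minimizer of (1) for all problems with at most $N$ agents and strongly convex costs on $\mathbb R^d$, all initial states and all bounded schedules.

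### 4.3 Main contribution of the paper.

1. *One resource admits safe parameters.* If $\beta<\eta/(2-\eta)$, a stepsize of order $1/(\alpha N^2)$ is safe. Neither bounded delays nor strong convexity is needed for convergence (Theorem 5.1).
2. *This order is optimal.* The synchronous method allows stepsizes up to $2/(\alpha N)$, so independence of the delays costs a factor of order $N$. Reducing $\eta$ does not remove this cost (Theorem 6.1).
3. *Two resources admit no safe parameters* once there are eight agents (Theorem 6.2).

## 5 Convergence proof for one resource

Throughout this section $d=1$. The usual estimate of a stale gradient adds up all steps taken during the delay, which produces a factor $\tau$. We replace it by an estimate in which the number of steps does not appear.

### 5.1 Bound the price by the variation of the objective.

**Lemma 5.1.** Consider a polygonal path in $\operatorname{dom}F$ from $z$ to $\tilde z$, each edge of which changes one block. If $V$ is the total variation of $F$ along the path, then
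$$|\pi(\tilde z)-\pi(z)|^2\le64(N+1)V.$$

The proof is in Appendix A. The objective is allowed to increase along the path, as it may under stale updates.

### 5.2 Separate dissipation from staleness.

Set $\sigma=\eta-\beta(2-\eta)$. For $k\ge t_2$ and $i=i_k$, define
$$
\begin{aligned}
v_k&=z_{k+1}[i]-x_k[i],&\delta_k&=z_{k+1}[i]-z_k[i],\\
u_k&=z_{k+1}[i]-x_{r_k}[i]-\beta m_k,\qquad&e_k&=\pi(x_{r_k})-\pi(z_{k+1}).
\end{aligned}
$$
We use the same definition of $v_k$ for earlier ticks. By the optimality condition of the proximal step,
$$\rho_k:=e_k-u_k/\gamma\ \in\ \partial g_i(z_{k+1}[i])-\pi(z_{k+1}).\tag{3}$$

For $k\ge t_1$ we have $z_k\in\operatorname{dom}F$. Let $V_k$ be the variation of $F$ on the segment $[z_k,z_{k+1}]$. Fix $j\ge4$ and $t\ge t_j$, and put
$$Q=\frac1\gamma\sum_{t_{j-3}\le k<t}v_k^2,\qquad V=\sum_{t_{j-3}\le k<t}V_k,\qquad T=Q+V.$$
Let $B$ be the value of $T$ at $t=t_j$.

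**Lemma 5.2.** Suppose that $\sigma>0$ and $\gamma\le\eta^2$. With sums over $t_{j-1}\le k<t$,
$$\sum\delta_k^2\le4\gamma Q,\qquad\sum u_k^2\le4\gamma Q,\qquad\sum e_k^2\le256N^2T.\tag{4}$$
Moreover,
$$\sum_{t_j\le k<t}u_k\delta_k\ge\gamma(\sigma Q-B).\tag{5}$$

The proof is in Appendix B.

### 5.3 Absorb the staleness.

The stale prices contribute at most a multiple of $N\sqrt\gamma\,T$ to the change in $F$. For $\gamma$ of order $N^{-2}$, the dissipation (5) dominates this contribution.

**Theorem 5.1.** Let $d=1$, and let (1) have a nonempty bounded set of minimizers and optimal value $F_*$. Suppose that
$$\sigma=\eta-\beta(2-\eta)>0,\qquad\alpha\gamma\le\frac{\sigma^2}{25000\,N^2}.$$
Then, for every initial state and every fair schedule, $F(z_k)\to F_*$ and the distance from $x_k$ to the set of minimizers tends to zero. If $F$ is $\mu$-strongly convex, then
$$\sup_{k\ge t_j}F(z_k)-F_*=O\Big(\exp\big(-\sigma\min\{1,\gamma\mu\}\,j/756\big)\Big).$$

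Theorem 5.1 is proven in Appendix C. The numerical constants are not optimized. The hypothesis $\sigma>0$ admits every $\eta\in(0,1]$ when $\beta=0$, and every $\beta<1$ when $\eta=1$.

## 6 Obstructions to convergence

### 6.1 Reduce to cycles of block minimizations.

A schedule can run a few agents to convergence while the others wait. It can also hold back the answers of other agents until the price has reversed. We formalize these two operations.

Consider agents whose costs have compact domains, and let $\mathcal D$ be the product of these domains. At least one agent is *slow*, and the rest are *fast*. All slow agents have the same cost, which equals $\vartheta s$ at $s\mathbf e$ for $s\in[-S,0]$ and is $+\infty$ elsewhere.

A *move* is either a minimization of $F$ over the blocks of some fast agents, or a *flip*. A flip places all slow agents at $0$, or all of them at $-S\mathbf e$.

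**Definition 6.1.** A *cycle* is a finite list of moves, called a round, together with a state $z^\circ\in\mathcal D$ that the round returns to itself, such that:

1. Every fast agent takes part in some move, and each of the two flips occurs once.
2. The minimizers are unique near the orbit of $z^\circ$, and some fixed number of rounds sends a neighborhood of $z^\circ$ in $\mathcal D$ to $z^\circ$.
3. The orbit contains a state with the slow agents at $0$ and $\gamma(\langle\pi,\mathbf e\rangle-\vartheta)<-(1+\beta)S$. It also contains a state with the slow agents at $-S\mathbf e$ and $\gamma(\langle\pi,\mathbf e\rangle-\vartheta)>(1+\beta)S$.

**Lemma 6.1.** If a cycle exists with $N-1$ agents in $\mathbb R^d$, then $(\gamma,\eta,\beta)$ is not safe for $(N,d)$, whatever the value of $\eta$.

The proof is in Appendix D.

### 6.2 Build a ladder on the line.

With $m$ fast agents whose marginal costs are evenly spaced, the price can cross a unit interval while dissipating only about $1/m$. During the crossing, $n$ slow agents can inject energy of order $n\gamma$. Balancing the two gives the next result, proven in Appendix E.

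**Theorem 6.1.** If $N\ge2$ and $(\gamma,\eta,\beta)$ is safe for $(N,1)$, then
$$\alpha\gamma\le\frac{2(1+\beta)}{\lfloor N^2/4\rfloor}.$$

For fixed $\eta$ and $\beta<\eta/(2-\eta)$, the supremum of the safe stepsizes is therefore $\Theta\big(1/(\alpha N^2)\big)$.

### 6.3 Reuse the agents in the plane.

On the line, a longer ladder needs more agents. In the plane, a fixed group of agents can serve for arbitrarily many stages, because each stage can use the second resource on a new scale. In $n$ stages the price travels a distance of order $n$ and dissipates $O(n)$. One slow agent can inject up to order $\gamma n^2$, which exceeds this loss for large $n$.

**Theorem 6.2.** If $d\ge2$ and $N\ge8$, then no triple $(\gamma,\eta,\beta)$ is safe for $(N,d)$.

The construction is in Appendix F. Its costs are polyhedral functions on polytopes, plus a small quadratic term.

## 7 Application: the dispatch problem

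The dispatch problem of [1] has the form (1), with one resource per time slot and $\alpha=\alpha_2$. Its smooth part also contains a separable quadratic term of curvature $\alpha_1$. If $\gamma\alpha_1<1$, moving this term into the $g_i$ gives the same iteration with $\gamma$ and $\beta$ divided by $1-\gamma\alpha_1$.

Suppose first that the private costs separate over time. Theorem 5.1 then applies to each slot. For fixed $\sigma$ and $\alpha_1\le\alpha_2$, the number of ticks per digit of accuracy is
$$O\big(\tau N^2\alpha_2/\alpha_1\big),$$
and $\tau$ need not be known. The bound of [1, Theorem 5.1], with $\nu$ of order $\alpha_1/(N\alpha_2)$, gives $O\big(\tau^2N^4(\alpha_2/\alpha_1)^2\big)$ and requires $\tau$.

Storage and thermal dynamics couple the time slots. Theorem 6.2 shows that, for general convex costs, coupling two slots already excludes a tuning that is valid for all costs and delays. It does not say that the particular instances simulated in [1] are unstable.

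## 8 Conclusions

The iteration (2) can be tuned without knowledge of the delays and the private costs, for every number of agents, if and only if there is one resource. In that case the best stepsize has order $1/(\alpha N^2)$.

We have not determined the exact constant in this threshold, or the smallest number of agents for which two resources fail. Tunings that use quantitative information on the curvature of the private costs lie outside the scope of Theorem 6.2.

## Appendix A. Proof of Lemma 5.1

Translate the blocks, absorbing the resulting linear terms into the $g_i$, and reflect if necessary. We may then assume that $z=0$, $\pi(z)=0$ and $R=\pi(\tilde z)>0$.

Put $s_i=-x[i]$ and $\theta_i(s)=g_i'(-s)$. The function $\theta_i$ is defined almost everywhere on the domain and is nonincreasing. Along the path,
$$\pi=\sum_is_i,\qquad V=\sum_i\int|\theta_i(s_i)-\pi|\,|ds_i|.$$
Let $J=2N+2$ and $h=R/(2J)$. For $l\ge0$ define
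$$\varphi_l(u)=\min\{(u-lh)_+,h\},\qquad W_l=\sum_i\int|\varphi_l(\theta_i)-\varphi_l(\pi)|\,|ds_i|.$$
The $\varphi_l$ are 1-Lipschitz and vary on nonoverlapping intervals, so $\sum_lW_l\le V$.

For $0\le j<J$, stop the path when $\pi$ first equals $(2j+1)h$. Let $P_{ij}\ge0$ be the largest value of $s_i$ up to that time. For $j\ge 0$, let $M_{ij}\in[0,\infty]$ be the length of $\{s>0:\theta_i(s)>2jh\}$. Then $P_{ij}$ is nondecreasing in $j$, and $M_{ij}$ is nonincreasing in $j$.

On the stopped path, $\int\varphi_{2j}(\pi)\,d\pi=h^2/2$. The integral $\int\varphi_{2j}(\theta_i)\,ds_i$ depends only on the final value of $s_i$ and is at most $h\min\{P_{ij},M_{ij}\}$. Hence
$$\frac{h^2}2\le W_{2j}+h\sum_i\min\{P_{ij},M_{ij}\}.\tag{6}$$
While $s_i$ crosses $(0,\min\{P_{ij},M_{i,j+1}\})$, we have $\varphi_{2j+1}(\theta_i)=h$ and $\varphi_{2j+1}(\pi)=0$. Hence
$$h\sum_i\min\{P_{ij},M_{i,j+1}\}\le W_{2j+1}.\tag{7}$$

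Now let $j\ge1$.

- If $P_{ij}\le M_{i,j+1}$, the $i$th term in (6) equals the $i$th term in (7).
- If $P_{i,j-1}>M_{ij}$, it equals the $i$th term in (7) written for $j-1$.

Once $P_{ij}>M_{i,j+1}$ holds, it holds for all larger $j$. For each agent, both cases therefore fail for at most one $j$. This leaves at least $J-1-N=N+1$ indices $j\ge1$ with
$$h^2/2\le W_{2j-1}+W_{2j}+W_{2j+1}.$$
Summing gives $(N+1)h^2/2\le2V$. Since $R=4(N+1)h$, the claim follows. ∎

## Appendix B. Proof of Lemma 5.2

For $i=i_k$ and $k'<l\le k$, iteration (2) gives
$$z_l[i]-x_l[i]=(1-\eta)^{l-k'}v_{k'}.\tag{8}$$
Put $b=(1-\eta)^{k-k'}$ and $a=(1-\eta)^{r_k-k'}-b$. Then $a,b\ge0$ and $a+b\le1-\eta$, and
$$
\begin{gathered}
\delta_k=v_k-bv_{k'},\qquad u_k=v_k+av_{k'}-\beta m_k,\\
m_k=\eta v_{k'}+\big(1-\eta-(1-\eta)^{k'-k''}\big)v_{k''}.
\end{gathered}
$$
Under the other reading, $m_k=(1-(1-\eta)^{k'-k''})v_{k''}$.

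The maps $k\mapsto k'$ and $k\mapsto k''$ are injective and send $[t_{j-1},t)$ into $[t_{j-3},t)$. In the $\ell^2$ norm over $[t_{j-1},t)$, we obtain
$$\|m\|\le\sqrt{\gamma Q},\qquad\|\delta\|\le(2-\eta)\sqrt{\gamma Q},\qquad\|u\|\le(2-\eta+\beta)\sqrt{\gamma Q}.$$
Since $\sigma>0$ implies $\beta<\eta$, the first two bounds in (4) follow.

Because $ab\le\min\{a,b\}$, we have $\frac12|a-b|+ab\le\frac12(1-\eta)$. Therefore
$$(v_k+av_{k'})(v_k-bv_{k'})\ge\frac{1+\eta}2v_k^2-\frac{1-\eta}2v_{k'}^2.$$
The sum of the right side over $[t_j,t)$ is at least $\gamma(\eta Q-B)$. Subtracting $\beta\|m\|\|\delta\|\le\beta(2-\eta)\gamma Q$ proves (5).

It remains to bound
$$e_k=[\pi(x_{r_k})-\pi(z_{r_k})]+[\pi(z_{r_k})-\pi(z_{k+1})].$$
By Lemma 5.1, the square of the second bracket is at most $64(N+1)\sum_{l=r_k}^kV_l$. The intervals $[r_k,k]$ of one agent are disjoint. These squares therefore sum to at most $64N(N+1)V$.

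By (8), the first bracket equals $\sum_l(1-\eta)^{r_k-l}v_l$, where $l$ runs over the last writes of the agents before $r_k$. These ticks are distinct, so its square is at most $\eta^{-1}\sum_l(1-\eta)^{r_k-l}v_l^2$. Each time is the read time of at most $N$ writes. These squares therefore sum to at most $N\eta^{-2}\gamma Q\le NQ$.

Altogether, $\sum e_k^2\le2NQ+128N(N+1)V\le256N^2T$. ∎

## Appendix C. Proof of Theorem 5.1

By (3) and the convexity of $F$ on $[z_k,z_{k+1}]$,
$$F(z_{k+1})-F(z_k)\le\rho_k\delta_k,\qquad V_k\le F(z_k)-F(z_{k+1})+2(\rho_k\delta_k)_+.\tag{9}$$
Put $G=F(z_{t_j})-F_*$ and $\varepsilon=32N\sqrt\gamma$. By (4),
$$\sum|e_k\delta_k|\le\varepsilon\sqrt{TQ},\qquad\gamma^{-1}\sum|u_k\delta_k|\le4Q.$$

Sum the first inequality of (9) over $[t_j,t)$ and use (5). This gives $\sigma Q\le G+B+\varepsilon\sqrt{TQ}$, and hence
$$Q\le2(G+B)/\sigma+\varepsilon^2T/\sigma^2.$$
Summing the second inequality gives
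$$V\le B+G+2\varepsilon\sqrt{TQ}+8Q\le B+G+\varepsilon^2T+9Q.$$
Since $\sigma\le1$, it follows that $T\le21(G+B)/\sigma+11\varepsilon^2T/\sigma^2$. The stepsize condition makes $11\varepsilon^2/\sigma^2<1/2$, so
$$T\le42(G+B)/\sigma\qquad\text{for all }t\ge t_j.\tag{10}$$

*Convergence.* By (10) and (4), the series $\sum V_k$, $\sum v_k^2$ and $\sum\rho_k^2$ converge. Lemma 5.1 then shows that $\pi(z_k)$ is a Cauchy sequence. Define
$$\zeta_k[i]=\rho_l+\pi(z_{l+1})-\pi(z_k),$$
where $l$ is the last write of agent $i$ before $k$. Then $\zeta_k\in\partial F(z_k)$ by (3), and $\zeta_k\to0$ by fairness.

The values $F(z_k)$ are bounded. The sublevel sets of $F$ are bounded because its set of minimizers is. Hence $F(z_k)-F_*\le\langle\zeta_k,z_k-x_*\rangle\to0$ for any minimizer $x_*$, and $z_k$ approaches the set of minimizers. By (8), $x_k-z_k\to0$.

*Rate.* Apply (4) with $t=t_j$, together with Lemma 5.1. This gives
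$$\|\zeta_{t_j}\|\le\big(16N+2/\sqrt\gamma+12N\big)\sqrt B\le3\sqrt{B/\gamma}.$$
Strong convexity yields $G\le\|\zeta_{t_j}\|^2/(2\mu)\le5B/(\gamma\mu)$.

Let $T_j=\sum_{k\ge t_j}(V_k+v_k^2/\gamma)$, so that $B=T_{j-3}-T_j$. Letting $t\to\infty$ in (10), we find
$$T_j\le\Big(1-\frac{\sigma\min\{1,\gamma\mu\}}{252}\Big)T_{j-3}.$$
Finally, $F(z_k)-F_*\le\sum_{l\ge k}V_l\le T_j$ for $k\ge t_j$. ∎

## Appendix D. Proof of Lemma 6.1

Suppose that the triple is safe for $(N,d)$. Add $\frac\epsilon2\|\cdot\|^2$ to every cost. Add also an $N$th agent, the *clock*, whose cost is the indicator of $\{0\}$. All costs are now strongly convex. We construct a bounded schedule under which (2) does not converge.

The states whose variables $x$, $z$ and stored values all lie in $\mathcal D$ form a compact set. This set is invariant under (2), and we work inside it.

*Executing a minimization.* Let $\Phi_A^\epsilon(z)$ be the result of minimizing the regularized objective over the blocks in $A$. It is continuous in $z$. Let the agents of $A$ and the clock write in rotation, with $r_k=k$.

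The agents in $A$ then evolve exactly as in a problem with $|A|+1$ agents. The extra agent writes at the ticks of the clock. Its cost is the indicator of the point $\sum_{i\notin A}z[i]$, and its $x$-variable is $\sum_{i\notin A}x[i]$. By safety, $x_k\to\Phi_A^\epsilon(z)$, and then $z_k\to\Phi_A^\epsilon(z)$ by (2).

Fix $\delta>0$. Each tick is a continuous map of the state. By compactness, a uniformly bounded positive number of rotations brings $x$ and $z$ within $\delta$ of $\Phi_A^\epsilon(z)$. Near the orbit the unregularized minimizer is unique. By compactness again, it is continuous there, and $\Phi_A^\epsilon$ converges to it locally uniformly as $\epsilon\to0$.

*Executing a flip.* A slow agent that reads the price $\pi$ returns $s^+\mathbf e$. Here $s^+$ is the projection onto $[-S,0]$ of
$$\frac{s+\gamma(\langle\pi,\mathbf e\rangle-\vartheta)+\beta m}{1+\gamma\epsilon},\qquad\text{with } s\in[-S,0],\ |m|\le S.$$
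Let $\epsilon$ be small. If the agent reads near the first state of condition 3, it returns $-S\mathbf e$. If it reads near the second, it returns $0$.

We let the slow agents read at these two stages of the round and write at the following flip. We then run the clock until $\|x-z\|\le\delta$, which takes a bounded number of ticks.

*Repeating the round.* Rotate the list so that $z^\circ$ is the first state of condition 3. By continuity, condition 2 persists with one more round. Choose a small compact neighborhood $U$ of $z^\circ$ that a fixed number of exact rounds sends to $z^\circ$.

For small $\epsilon$ and $\delta$, the same number of executed rounds stays near the orbit and sends $U$ into $U$. Starting at rest at $z^\circ$, we can therefore repeat them forever. Every agent writes in every round and the rounds have bounded length, so the schedule is bounded.

The slow blocks of $z_k$ alternate between $0$ and $-S\mathbf e$. By (2), $x_k$ cannot converge, which contradicts safety. ∎

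## Appendix E. Proof of Theorem 6.1

Let $n=\lfloor N/2\rfloor$ and $m=N-1-n$, so that $n(m+1)=\lfloor N^2/4\rfloor$. If $\gamma$ exceeds the stated bound, there is $\omega>1$ with
$$\gamma(m+\omega)/2>(1+\beta)\omega/n.\tag{11}$$
Take $n$ slow agents with $S=\omega/n$ and $\vartheta=(m+\omega)/2$. Give fast agent $j\in\{1,\dots,m\}$ the linear cost of slope $\theta_j=j+(\omega-1)/2$ on $[-1,0]$.

Start with all blocks at $0$, so that the price is $0$. The round has four parts.

1. Minimize over $j=1,\dots,m$ in turn. Since $j<\theta_j$, agent $j$ moves to $-1$ and the price becomes $j$.
2. Flip to $-S$. The price becomes $m+\omega$.
3. Minimize over $j=m,\dots,1$ in turn. Since $j-1+\omega>\theta_j$, agent $j$ moves to $0$ and the price becomes $j-1+\omega$.
4. Flip to $0$, which restores the initial state.

The inequalities are strict, so every nearby state produces the same endpoints. This gives condition 2. By (11), the states with prices $0$ and $m+\omega$ satisfy condition 3. Lemma 6.1 applies. ∎

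## Appendix F. Proof of Theorem 6.2

Fix $\gamma>0$ and $\beta\ge0$. We construct a cycle with seven agents in $\mathbb R^2$. For $d>2$, restrict all domains to a coordinate plane.

There is one slow agent. The six fast agents are a reservoir $R$, a store $H$, a pump $P$ and three carriers. We write $C_j$ for the carrier with index $j$ modulo 3.

We use the following fact. A state minimizes $F$ over a set of blocks if and only if each of these blocks is a best response to the price of that state. All such minimizers have the same price, because $F$ is strictly convex in the sum of the blocks.

### F.1 Data.

Let $M=432$. The large numbers $S$, $n$ and $K$ will be chosen in this order. The notation $O(\cdot)$ hides absolute constants only. Define
$$a_j=(2j,0),\quad b_j=(2j+1,6^{-j}),\quad u_j=(1,-\tfrac126^j),\quad w_j=(1,3\cdot6^j),\quad K_j=6^jK.$$
Note that $w_j$ is orthogonal to $a_{j+2}-b_j=(3,-6^{-j})$.

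Let $b_j^\pm=b_j\pm\epsilon q_j$, where the vectors $q_j$ and the small number $\epsilon$ are chosen in F.4. Finally, set
$$\bar h=1+2M\sum_{j=1}^n(30\cdot6^j+6^{-j})=O(6^n),\qquad p=(S-3,\ \bar h+6^{-n}).$$

Each carrier has a polygonal path that starts at the origin. For each index $j$ in its residue class, in increasing order, the path has

- a *loading edge* $M(K_{j-2}+2)u_j$ if $3\le j\le n+2$, and then
- a *working edge* $2K_jw_j$ if $1\le j\le n$.

The initial and final points of a working edge are its *bottom* and *top*. Its *middle* is the bottom plus $(K_j-4)w_j$.

### F.2 The round.

We first prescribe the outcome of each move, and afterwards construct costs that produce these outcomes.

| Move | Agents | Price | Prescribed positions |
|---|---|---|---|
| $X_j^+$ | $C_j,R$ | $b_j^+$ | $C_j$ at the top of working edge $j$ |
| $X_j^-$ | $C_j,R$ | $b_j^-$ | $C_j$ at the bottom of working edge $j$ |
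| $Y_j$ | $C_j,C_{j+2},H$ | $a_{j+2}$ | $C_j$ at the middle of working edge $j$; $C_{j+2}$ on the line through loading edge $j+2$; $H$ on the vertical axis |
| $Z_1$ | $C_3,R$ | $b_1^-$ | $C_3$ at the origin |
| $Z_2$ | $H,R$ | $b_n^+$ | $H$ at $(0,\bar h)$ |
| $Z_3$ | $P,H$ | $a_{n+2}$ | $P$ on $\mathbb Rp$; $H$ on the vertical axis |
| $Z_4$ | $P,R$ | $b_n^-$ | $P$ at the origin |

The price fixes the sum of all positions, so each row defines an affine map of the state.

*Stage $j^\pm$* consists of $X_j^\pm$ followed by $M$ repetitions of the pair $Y_j,X_j^\pm$. The round is
$$n^-,\dots,1^-,\ Z_1,\ \text{flip to }0,\ 1^+,\dots,n^+,\ Z_2,\ \text{flip to }-S\mathbf e,\ Z_3,\ Z_4.$$

On states with $H$ on the vertical axis, two rounds form a constant map. To see this, observe the following.

- After its first $X$-move, a carrier's position does not depend on the initial state.
- This independence persists, because every $Y_j$ directly follows an $X_j^\pm$. The first coordinate of $C_{j+2}$ therefore changes by a fixed amount.
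- After one round, the pump and the slow agent are also independent of the initial state.
- The second execution of $Z_2$ fixes $H$, and the price then fixes $R$.

The constant value $z^\circ$ is a fixed point of the round, and its orbit is continuous in $\epsilon$.

### F.3 The orbit for $\epsilon=0$.

In $Y_j$ the sum of all positions changes by $(-3,6^{-j})$. Solving for the individual changes gives the following table.

| Stage | Change of $C_j$ | Change of $C_{j+2}$ | Change in the height of $H$ |
|---|---|---|---|
| $j^+$ | $-(K_j+4)w_j$ | $(K_j+1)u_{j+2}$ | $21\cdot6^jK_j+30\cdot6^j+6^{-j}$ |
| $j^-$ | $(K_j-4)w_j$ | $-(K_j-1)u_{j+2}$ | $-21\cdot6^jK_j+30\cdot6^j+6^{-j}$ |

Parametrize loading edge $j+2$ by $[0,M(K_j+2)]$. In stage $j^+$, the carrier $C_{j+2}$ moves from $0$ to $M(K_j+1)$. In stage $j^-$ it moves from $M(K_j+2)$ to $3M$ if $j\le n-2$, and from $M(K_j+1)$ to $2M$ otherwise. After each $Y_j$ it is therefore in the relative interior of the edge.

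The move $Z_3$ puts $P$ at $p$ and $H$ at the origin. The height of $H$ then falls during the minus stages and rises to $\bar h-1$ during the plus stages.

Call a position of $R$ a *$j^\pm$-point* if it results from a move at price $b_j^\pm$. Each such point is the sum of a *main part*, proportional to $K$, and an *offset*, independent of $K$.

The first $X$-move of stage $j^\pm$ changes the main part by $\mp2K_jw_j$. Each later one changes it by $\mp K_jw_j$. The main parts of the $j^\pm$-points thus lie on the segment $[y_{j-1},y_j]$ of a polygon with
$$y_j=y_{j-1}-(M+2)K_jw_j.$$
For $1\le j<n$, exactly two points have main part $y_j$. They are the last point $x_j^+$ of stage $j^+$ and the last point $x_{j+1}^-$ of stage $(j+1)^-$.

For $3\le j\le n-3$, the offset changes as follows.

| Stage | First $X$-move | Each of the $M$ later $X$-moves |
|---|---|---|
| $j^+$ | $-Mu_j+b_{j-1}-b_j$ | $-4w_j+a_{j+2}-b_j$ |
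| $j^-$ | $3Mu_{j+3}+b_{j+1}-b_j$ | $-4w_j+a_{j+2}-b_j$ |

Every entry is $(O(1),O(6^j))$. The first coordinates sum to $-2M-2$ in stage $j^+$ and to $2M+2$ in stage $j^-$, so they cancel.

In the five remaining pairs of stages, and in $Z_1$ and $Z_2$, the changes are again $(O(1),O(6^j))$. The only exception is an additional term $-S\mathbf e$ in the first move of stage $1^+$, caused by the flip.

Follow $R$ from a minus stage, through $Z_1$, to a plus stage, and sum the geometric series in the second coordinate. This gives
$$o^--o^+=\big(S+O(1),\ O(6^j)\big)\tag{12}$$
whenever $o^+$ is the offset of a $j^+$-point and $o^-$ is that of a $j^-$-point or a $(j+1)^-$-point.

We now fix an absolute constant $S$ so large that, for all $n$ and $K$,
$$
\begin{aligned}
\langle b_{j+1}-b_j,\ x_{j+1}^--x_j^+\rangle&=2S+O(1)>0,\\
\langle b_j-a_{j+2},\ x^+-x^-\rangle&=3S+O(1)>0,\\
\langle b_n-a_{n+2},\ p\rangle&=-3S+O(1)<0.
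\end{aligned}\tag{13}
$$
In the second line, $x^\pm$ are arbitrary $j^\pm$-points. Their main parts drop out because $w_j\perp b_j-a_{j+2}$.

Next fix $n\ge6$ with $\gamma(n-1)>(1+\beta)S$.

### F.4 The cost of the reservoir.

Choose affine functions $\ell_1,\dots,\ell_n$ with gradients $b_1,\dots,b_n$, such that $\ell_j=\ell_{j+1}$ at the midpoint of $x_j^+$ and $x_{j+1}^-$. We claim that, for large $K$,
$$\ell_j(x)>\ell_k(x)\quad\text{for every }j^\pm\text{-point }x\text{ and every }k\ne j.\tag{14}$$

The pairs $(x,k)=(x_j^+,j+1)$ and $(x_j^-,j-1)$ are covered by the first line of (13). In every other case, the main part of $x$ lies beyond segment $k$ of the polygon.

The part of $\ell_j(x)-\ell_k(x)$ proportional to $K$ is then the integral of $\langle b_i-b_k,dy\rangle$ along the polygon, from segment $k$ to the main part of $x$. Here $i$ is the index of the segment being traversed. It suffices to show that this integral is positive.

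If $j>k$, each segment $i>k$ is traversed in the direction $-w_i$, and
$$\langle b_i-b_k,-w_i\rangle=3\cdot6^{i-k}-3-2(i-k)>0.$$

If $j<k$, segment $i=k-l$ is traversed in the direction $w_i$, and
$$K_i\langle b_i-b_k,w_i\rangle=K_i(3-2l-3\cdot6^{-l}).$$
For $l=1$ this equals $K_{k-1}/2$. The terms with $l\ge2$ are negative, with total magnitude at most
$$K_{k-1}\sum_{l\ge2}(2l-2)6^{1-l}=\tfrac{12}{25}K_{k-1}<\tfrac12K_{k-1}.$$
The integral is positive in both cases. We fix $K$ so large that (14) holds.

By the second line of (13), a small perturbation $q_j$ of $b_j-a_{j+2}$ satisfies $\langle q_j,w_j\rangle>0$ and
$$\langle q_j,x^+\rangle>c_j>\langle q_j,x^-\rangle$$
for some $c_j$ and all $j^\pm$-points $x^\pm$. On a box containing all these points in its interior, define
$$g_R(x)=\max_j\big\{\ell_j(x)+\epsilon\,|\langle q_j,x\rangle-c_j|\big\}.$$
For small $\epsilon>0$, this convex function is affine with gradient $b_j^\pm$ near every $j^\pm$-point of the perturbed orbit.

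### F.5 The remaining costs.

*Carriers.* Assign values along each carrier's path. Let them grow with gradient $a_j$ on loading edge $j$ and with gradient $a_{j+2}$ on working edge $j$. At a price $\pi=(\pi_1,\pi_2)$, the profit $\langle\pi,x\rangle-\text{value}$ changes along these two edges by
$$\phi_j=L_j\big(\pi_1-2j-\tfrac126^j\pi_2\big),\qquad\psi_j=2K_j\big(\pi_1-2j-4+3\cdot6^j\pi_2\big),$$
where $L_j=M(K_{j-2}+2)\ge12K_j$.

Consider $C_k$ at a price $\pi\in\{a_k,b_k,a_{k+2}\}$. Then $2k\le\pi_1\le2k+4$ and $0\le\pi_2\le6^{-k}$. For the edges that exist, the signs are as follows.

- For $j\le k-3$, both $\phi_j$ and $\psi_j$ are positive.
- For $j\ge k+3$, both $\phi_j$ and $\phi_j+\psi_j$ are negative, since $\pi_1<2j$ and $L_j\ge12K_j$.
- At $a_k$ we have $\phi_k=0$ and $\psi_k<0$.
- At $b_k$ and $a_{k+2}$ we have $\phi_k>0$ and $\psi_k=0$.

Along the path, the profit at $a_k$ is thus maximal exactly on loading edge $k$. At $b_k$ and $a_{k+2}$ it is maximal exactly on working edge $k$. For $C_3$ at the price $b_1$, the second item applies to every edge, so the origin is the only maximizer.

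Lower the value at each middle by a positive amount much smaller than $\epsilon$. Let the carrier's cost be the lower convex envelope of its values at the vertices and middles.

Recall that $\langle q_k,w_k\rangle>0$. For small $\epsilon$, the unique best responses to $b_k^+$, $b_k^-$ and $a_{k+2}$ are the top, the bottom and the middle of working edge $k$. The best responses to $a_k$ form loading edge $k$. The unique best response of $C_3$ to $b_1^-$ is the origin.

*Store.* Let $g_H$ be the indicator of a segment $\{0\}\times[\underline h,\bar h]$, with $\underline h$ below all heights on the orbit. Every point of the segment is a best response to $a_j$. The only best response to $b_n^+$ is $(0,\bar h)$.

*Pump.* Let $g_P(x)=\langle a_{n+2},x\rangle$ on the segment $[0,2p]$, and $+\infty$ elsewhere. Every point of the segment is a best response to $a_{n+2}$. By the third line of (13), the only best response to $b_n^-$ is the origin.

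### F.6 Verification.

Take any state near the orbit and any row of the table in F.2. By F.3–F.5, the prescribed positions are best responses to the listed price. They therefore minimize $F$ over the listed agents.

This minimizer is unique. In $X_j^\pm$, $Z_1$, $Z_2$ and $Z_4$, the partner of $R$ has a unique best response, and the price determines $R$. In $Y_j$, the carrier $C_j$ has a unique best response. The other two agents in $Y_j$, and the two agents in $Z_3$, lie on nonparallel segments, so their sum determines both.

Near the orbit, the minimizations thus coincide with the affine maps of F.2. Conditions 1 and 2 of Definition 6.1 follow.

Finally, set $\vartheta=n+2$. The orbit passes through the price $b_1^+$ with the slow agent at $0$, and through $b_n^-$ with the slow agent at $-S\mathbf e$. As $\epsilon\to0$, the value of $\pi_1-\vartheta$ at these states tends to $-(n-1)$ and $n-1$, respectively. Condition 3 holds by the choice of $n$, and Lemma 6.1 completes the proof. ∎
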